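# HOW FAR MINIMUM DISCRIMINATION INFORMATION HIDDEN MARKOV MODELING EXTENDS ACROSS FRAME BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum discrimination information (MDI) approach of Ephraim, Dembo and Rabiner compares a zero mean Gaussian hidden Markov model with covariances measured inside separate frames. We determine how far its efficient evaluation extends to measurements which link consecutive frames. The answer depends on the width $k$, the number of samples per frame that are linked to the next frame. For $k\le 1$, the MDI measure of a given model can be computed to $b$ bits in time polynomial in $b$ and the input length $\ell$. For $k=2$ this task is #P-hard, already for one fixed two-state autoregressive model and for covariance matrices whose eigenvalues lie between two absolute constants. For every $k\ge1$, an additive error $\varepsilon$ can be achieved in time $(\ell K/\varepsilon)^{O(k)}$ when the eigenvalues of the given covariance matrices lie in $[1/K,K]$. Under the exponential time hypothesis, the exponent cannot be reduced to $o(k)$.

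## 1. Introduction

The MDI approach [1] divides a signal into frames and measures a band of the covariance matrix of each frame. A hidden Markov model (HMM) is scored by its least discrimination information from a probability distribution (PD) which reproduces the measurements. This score is the value of a convex program in the Lagrange multipliers, and the sum over state sequences in that program is given by forward-backward formulas. The band, however, is cut at every frame boundary, so the covariance of two neighboring samples is discarded whenever they fall in different frames. A single Gaussian model [2], [3] needs no such cut, since any pattern of measurements then leads to a tractable determinant maximization.

We ask how much of the cut can be removed for an HMM. As soon as measurements cross the boundaries, the determinants in the sum over state sequences cease to factor. We show that a band of lag one can nevertheless be handled to exponential accuracy in polynomial time, for any number of states and any frame length. For a band of lag two the same task is #P-hard. The hard model draws each frame of three samples from a first order autoregressive (AR) process, with coefficient $1/2$ or $-1/2$ chosen by a fair coin.

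This lower bound concerns exponentially small errors, and it must: for fixed lag and polynomially bounded conditioning, we give a polynomial algorithm for inverse polynomial errors. Its exponent is linear in the lag, which is optimal under the exponential time hypothesis (ETH). All of these results concern the evaluation of a given model, which is the first half of an iteration in [1], and not the search over models.

The closest lower bounds known to us are of two kinds. Lerner and Parr [4] proved that posterior inference is NP-hard in conditional Gaussian chains with switching means. We borrow their idea of carrying a partial sum along the chain, although our models have zero means and independent frames. Bresler, Gamarnik and Shah [5] and Montanari [6] proved hardness of passing from moments to multipliers in binary graphical models. We borrow their use of convex optimization to recover a partition function. Their hardness comes from the graph, and it disappears on chains of bounded width. Neither kind of result covers the MDI measure.

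The domain of our multipliers is related to robust nonsingularity. That problem is NP-hard in general [7] and easy for tridiagonal interval matrices [8]; see also [9] for the determinant range of such matrices. Our algorithm for lag one combines dyadic expansions, as in the multipole method [10], with Carathéodory reduction of measures, as in [11].

## 2. Algorithms for linked frames

### 2.1 Problem Formulation

Let $z=(y_1,\ldots,y_T)\in\mathbb R^n$ consist of $T$ frames of $N$ samples, so that $n=NT$. Let $P$ be an $M$ state HMM with initial probabilities $\pi_\beta$, transition probabilities $a_{\alpha\beta}$, and zero mean Gaussian outputs with covariances $S_\beta$. A state sequence $x$ is *admissible* if its probability $p(x)$ is positive. We put $S_x\triangleq\operatorname{diag}(S_{x_1},\ldots,S_{x_T})$ and write $\#$ for transpose.

A *pattern* $E$ is a symmetric set of index pairs which contains the diagonal. A pair in $E$ whose samples lie in different frames is a *link*, and we assume that links join only consecutive frames. A sample linked to the following frame is an *interface* sample, and the other samples are *interior*. The *width* $k$ is the largest number of interface samples in a frame. The patterns of [1] have width zero. The band $\{|i-j|\le k\}$ of lag $k\le N$ has width $k$.

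Given a positive definite $n\times n$ matrix $R$, let $\Omega(R)$ be the set of PD's $Q$ with $\mathbb E_Q z_iz_j=R_{ij}$ for all $(i,j)\in E$. The MDI measure is

$$\nu(R)\triangleq\inf_{Q\in\Omega(R)}D(Q\|P).$$

The input consists of the model, $E$, $R$, and an integer $K\ge2$ such that the eigenvalues of $R$ and of all $S_\beta$ lie in $[1/K,K]$. All numbers are rational and written in binary, and $\ell\ge\max(n,M)$ is the total length.

For a symmetric $\Lambda$ vanishing outside $E$, put $L_x\triangleq S_x^{-1}+\Lambda$. Let $\mathcal D$ be the open convex set of such $\Lambda$ for which $L_x\succ0$ for every admissible $x$. On $\mathcal D$ define

$$Z(\Lambda)\triangleq\mathbb E_P\,e^{-z^\#\Lambda z/2}=\sum_xp(x)\det{}^{-1/2}(S_xL_x),\tag{1}$$

$$d(\Lambda)\triangleq\tfrac12\operatorname{tr}\Lambda R+\ln Z(\Lambda).$$

The function $d$ is convex. Let $Q_\Lambda$ be the PD with density $e^{-z^\#\Lambda z/2}/Z(\Lambda)$ with respect to $P$. The following lemma is the duality of [1], [12], with explicit bounds added.

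**Lemma 1:** The function $d$ has a minimizer $\Lambda^*\in\mathcal D$, and $Q^*\triangleq Q_{\Lambda^*}$ is the MDI PD. For every $\Lambda\in\mathcal D$,

$$\nu(R)+d(\Lambda)=D(Q^*\|Q_\Lambda)\ge0.\tag{2}$$

With $\Gamma\triangleq13nMK^3$, we have $0\le\nu(R)\le\Gamma$, and $d(\Lambda)\le1$ implies $\|\Lambda\|_F\le\Gamma$.

*Proof:* Keep only one term of (1), with $p(x)\ge M^{-T}$. Apply $\ln\mu\le\mu/(2K)+\ln 2K$ to the eigenvalues of $L_x$, and use $\ln 2K^2\le K^2$. This gives

$$2d(\Lambda)\ge\operatorname{tr}L_x/(2K)-2nK^2-2nM.$$

Hence $d\ge-\Gamma$, and $d(\Lambda)\le1$ gives $\|\Lambda\|_F\le\operatorname{tr}L_x+\operatorname{tr}S_x^{-1}\le\Gamma$. Since $d\to\infty$ at the boundary of $\mathcal D$, a minimizer exists. The vanishing of the gradient there says that $Q^*\in\Omega(R)$. Finally, $D(Q\|P)=D(Q\|Q_\Lambda)-d(\Lambda)$ for every $Q\in\Omega(R)$, which proves the remaining assertions. □

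By (2), $\nu$ is a maximum of affine functions of $R$, and so it is convex. We shall use the following form of the ellipsoid method. It is the reduction of weak optimization to weak membership [13, Section 4.3], applied to an epigraph.

**Fact:** Let $\mathcal C$ be a convex set with given rational inscribed and circumscribed balls and a membership oracle. Let $F$ be convex on $\mathcal C$, with a given bound on $|F|$ and an oracle which evaluates it to any requested accuracy at rational points of $\mathcal C$. Then a rational point of $\mathcal C$ with $F\le\inf_{\mathcal C}F+\varepsilon$ can be found in oracle time polynomial in the dimension, $\log(1/\varepsilon)$, and the lengths of the given data.

### 2.2 Estimation of the source PD for width one

The following theorem extends the forward-backward evaluation of [1] to linked frames. It needs no assumption on conditioning.

**Theorem 1:** For patterns of width at most one, there is an algorithm which computes $\nu(R)$ to within $\varepsilon$, and finds $\Lambda\in\mathcal D$ with $D(Q^*\|Q_\Lambda)\le\varepsilon$, in time polynomial in $\ell$ and $\log(1/\varepsilon)$.

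*Proof:* We first show how to test whether a rational $\Lambda$ lies in $\mathcal D$, and then how to evaluate $Z(\Lambda)$.

*Membership.* Let $\Lambda_t$ be the diagonal blocks of $\Lambda$, and put $J_{t\beta}\triangleq S_\beta^{-1}+\Lambda_t$. The block in position $(t,t+1)$ has the form $e_tb_{t+1}^\#$, where $e_t$ is a coordinate vector. Put $b_1=0$, and choose $e_T$ arbitrarily. Block elimination of $L_x$ has the pivots

$$\Pi_t=J_{tx_t}-g_{t-1}b_tb_t^\#,\qquad g_t=e_t^\#\Pi_t^{-1}e_t,\qquad g_0=0.$$

For $x_t=\beta$, the pivot is positive definite if and only if $J_{t\beta}\succ0$ and $h_{t\beta}g_{t-1}<1$, where $h_{t\beta}\triangleq b_t^\#J_{t\beta}^{-1}b_t$. In that case $g_t=\varphi_{t\beta}(g_{t-1})$, where

$$\varphi_{t\beta}(g)\triangleq e_t^\#J_{t\beta}^{-1}e_t+\frac{(e_t^\#J_{t\beta}^{-1}b_t)^2\,g}{1-h_{t\beta}g}.$$

This function is nondecreasing. Let $G_{t\beta}$ be the largest $g_t$ over admissible prefixes ending in $\beta$. Then $G_{t\beta}=\max_\alpha\varphi_{t\beta}(G_{t-1,\alpha})$, the maximum being over reachable predecessors $\alpha$ with $a_{\alpha\beta}>0$. It suffices to test the pivots at these largest values. Each $g_t$ is an entry of the inverse of a principal submatrix of $L_x$, and so has polynomial length. Membership is therefore decided in polynomial time.

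*The backward function.* Let $\Lambda\in\mathcal D$, and introduce a state $0$ at time $0$ with $a_{0\beta}=\pi_\beta$. For reachable $(t,\beta)$ and $0\le g\le G_{t\beta}$, define $B_{T\beta}=1$ and

$$B_{t-1,\alpha}(g)=\sum_{\beta:\,a_{\alpha\beta}>0}\frac{a_{\alpha\beta}\,B_{t\beta}(\varphi_{t\beta}(g))}{[\det S_\beta\,\det J_{t\beta}\,(1-h_{t\beta}g)]^{1/2}}.\tag{3}$$

Then $Z(\Lambda)=B_{00}(0)$. For an admissible continuation $x_{t+1},\ldots,x_T$, let $L'$ be the corresponding trailing block of $L_x$. The determinants of the remaining pivots multiply to the determinant of a rank one modification of $L'$, which is $(1-Hg)\det L'$ with $H\ge0$. Thus

$$B_{t\beta}(g)=\sum_jc_j(1-H_jg)^{-1/2},\qquad c_j>0,\quad 0\le H_jG_{t\beta}<1.\tag{4}$$

The last inequality holds because the prefix which attains $G_{t\beta}$ can be followed by any of these continuations.

Divide the prefix values into the cell $\{g=G_{t\beta}\}$ and the cells $\{2^i\le G_{t\beta}-g<2^{i+1}\}$. Only polynomially many cells are occupied, since all values have polynomial length. If $\bar g$ is the midpoint of a dyadic cell, then by (4) the number $\theta=H_j(g-\bar g)/(1-H_j\bar g)$ satisfies $|\theta|\le1/3$ on that cell. The Taylor polynomial of degree $m$ of $(1-\theta)^{-1/2}$ then has relative error at most $3^{-m}$. All $c_j$ are positive, so on each cell $B_{t\beta}$ agrees with a polynomial of degree $m$ to within the same relative error. This polynomial is never computed.

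*The forward recursion.* We maintain positive measures $F_{t\beta}$ on the prefix values, starting with a unit mass at $0$. An atom at $g$ in state $\alpha$ is sent to $\varphi_{t\beta}(g)$ in state $\beta$, with its mass multiplied by the coefficient in (3). This preserves

$$V_t\triangleq\sum_\beta\int B_{t\beta}\,dF_{t\beta},\qquad V_0=Z(\Lambda).$$

In each cell we then retain at most $m+1$ of the atoms, with new nonnegative masses which preserve the moments of orders $0,\ldots,m$. Such masses form a basic feasible solution of a linear system and are found in polynomial time. This reduction multiplies $V_t$ by $1+O(3^{-m})$.

Each term of $B_{t\beta}$ at a prefix value is the square root of a positive rational number of polynomial length. Hence $Z(\Lambda)$ and all the values of $B_{t\beta}$ that occur lie in $[2^{-\kappa},2^\kappa]$, with $\kappa$ polynomial in the lengths of the input and of $\Lambda$. We may therefore round all masses to polynomially many binary places before and after each reduction. With $m=O(\log(T/\varepsilon))$, the final total mass $V_T$ gives $Z(\Lambda)$ with relative error $\varepsilon$.

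*Minimization.* Let $\delta=\varepsilon/(2\Gamma)$ and $\mathcal C=(1-\delta)\mathcal D\cap\{\|\Lambda\|_F\le\Gamma\}$. This set contains the ball of radius $1/(4K)$ about zero. On $\mathcal C$ we have $L_x\succeq\delta S_x^{-1}$, so $Z\le\delta^{-n/2}$ and $d$ has an explicit bound. Since $d(0)=0$, convexity gives

$$d((1-\delta)\Lambda^*)\le-(1-\delta)\nu(R)\le-\nu(R)+\varepsilon/2.$$

The Fact and (2) complete the proof. □

### 2.3 Approximation for any fixed width

For larger widths we avoid testing membership in $\mathcal D$. We restrict the interface samples to a finite grid, and show that multipliers far outside $\mathcal D$ cannot then be optimal.

**Theorem 2:** For patterns of width $k\ge1$ and $0<\varepsilon\le1/2$, the measure $\nu(R)$ can be computed to within $\varepsilon$ in time $(\ell K/\varepsilon)^{O(k)}$.

*Proof:* Put

$$\delta=\frac{\varepsilon}{nK},\qquad \Delta=\Gamma+n+K+1,\qquad h=\frac{\varepsilon}{10\Delta n\rho},$$

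where $\rho$ is a sufficiently large fixed power of $\ell K/\varepsilon$. Let $\mu$ be the product of Lebesgue measure in each interior coordinate and, in each interface coordinate, mass $h$ at every point of $h\mathbb Z\cap[-\rho,\rho]$. Define $\tilde Z$ and $\tilde d$ as in (1), but integrate the density of $P$ against $\mu$.

Let $\mathcal C$ consist of those $\Lambda$, vanishing outside $E$, with $\|\Lambda\|_F\le\Gamma+n$, for which the interior block of $S_\beta^{-1}+\Lambda_t$ is $\succeq\delta I$ at every reachable $(t,\beta)$. This is an explicit convex set, and it contains the ball of radius $1/(2K)$ about zero.

Given the states and the interface samples, the integral over the interior samples splits into one explicit Gaussian integral per frame. The factor for frame $t$ depends only on $x_t$ and on the interface samples of frames $t-1$ and $t$. An ordinary forward recursion with $M(2\rho/h+1)^k$ states therefore evaluates $\tilde Z$ on $\mathcal C$. The logarithms of the factors are polynomially bounded in $\ell K/\varepsilon$, and $\tilde d$ is convex. By the Fact, $\inf_{\mathcal C}\tilde d$ can be found to within $\varepsilon$ in the stated time. Two estimates compare this infimum with $-\nu(R)$.

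(a) *If $(\delta/2)I\preceq L_x\preceq\Delta I$ for all admissible $x$, then $|\tilde d-d|\le\varepsilon/2$.*

For each $x$, the ratio of the two integrals is a Riemann sum of the Gaussian density of the interface samples. The covariance of that density has eigenvalues in $[1/\Delta,2/\delta]$. On each grid cube its logarithm differs from the central value by at most $\Delta n\rho h=\varepsilon/10$. The mass outside the cubes is at most $2ne^{-\delta(\rho-1)^2/4}\le\varepsilon/10$. This proves (a).

(b) *If $\Lambda\in\mathcal C$ and $z_0^\#L_xz_0<-\delta/2$ for a unit vector $z_0$ and an admissible $x$, then $\tilde d(\Lambda)\ge0$.*

The points within $h$ of $\rho z_0/2$ in every coordinate have $\mu$ measure at least $h^n$. At these points $z^\#L_xz\le1-\delta\rho^2/8$. Since $-\ln p(x)\le T\ell$,

$$\tilde d(\Lambda)\ge\delta\rho^2/16-1-n\ln(1/h)-n\ln(2\pi K)-T\ell-nK\Delta\ge0$$

for our choice of $\rho$. This proves (b).

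Adding $\delta I$ to $\Lambda$ increases $d$ and $\tilde d$ by at most $\frac12\delta\operatorname{tr}R\le\varepsilon/2$. The matrix $\Lambda^*+\delta I$ lies in $\mathcal C$ and satisfies (a), so $\inf_{\mathcal C}\tilde d\le-\nu(R)+\varepsilon$. Conversely, let $\Lambda\in\mathcal C$. Either (b) gives $\tilde d(\Lambda)\ge-\nu(R)$, or (a) applies to $\Lambda+\delta I$ and gives $\tilde d(\Lambda)\ge-\nu(R)-\varepsilon$. Rescaling $\varepsilon$ finishes the proof. □

## 3. Lower bound analysis

In this section the states $x_t\in\{-1,1\}$ are independent and equally likely. The letter $C$ and the $O(\cdot)$ notation denote absolute constants.

### 3.1 Width two

Let $N=3$ and $y_t=(u_t,w_t,v_t)$. Consider the first order AR model given by

$$y_t^\#S_{x_t}^{-1}y_t=u_t^2+(w_t-x_tu_t/2)^2+(v_t-x_tw_t/2)^2.\tag{5}$$

Let $E_0$ contain all pairs within frames, together with just two links per boundary, $(w_t,w_{t+1})$ and $(v_t,u_{t+1})$. Let $E_1$ be the band of lag two. Both patterns have width two.

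**Theorem 3:** There is an absolute constant $K_0$ with the following property. For the model (5) and either of the patterns $E_0,E_1$, computing $\nu(R)$ to within $2^{-b}$, with $b$ given in unary, is #P-hard under polynomial time Turing reductions. This holds even when $K_0^{-1}I\preceq R\preceq K_0I$.

The proof encodes a counting problem in state sequences for which $L_x$ is nearly singular. These sequences must be so rare that they leave the covariance of $Q_\Lambda$ bounded. Their contribution to $Z$ is then very small, and we isolate it by a finite difference.

*Proof:* Given positive integers $a_1,\ldots,a_m$ with sum $a$, let $\mathcal N$ be the number of $\xi\in\{-1,1\}^m$ with $\sum_j\xi_ja_j=0$. Computing $\mathcal N$ is #P-hard. It is the counting version of PARTITION, to which counting subset sums reduces by the usual construction (see [14]).

*The multipliers.* Let $\gamma_t=1$ for odd $t$ and $\gamma_t=9/10$ for even $t$. Put $\kappa=81/100$ and

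$$\rho_t=\prod_{s<t}\gamma_s^2=\kappa^{\lfloor(t-1)/2\rfloor}.$$

Take $\sigma=0$ for $E_0$ and $\sigma=1$ for $E_1$. Given $\theta_t\in[1,2]$ and $|\tau|\le20$, define $3T$ linear forms, with $u_{T+1}=0$:

$$\begin{aligned}
f_t&=u_t+v_t-x_t\theta_tw_t, &&1\le t\le T,\\
c_t&=v_t+\gamma_tu_{t+1}-\sigma w_t, &&1\le t\le T,\\
e_t&=w_{t+1}-\gamma_tw_t-\sigma\gamma_tc_t, &&1\le t<T,\\
e_0&=\Big(\tau-\sigma\sum_t\rho_t\Big)w_1-u_1.
\end{aligned}$$

Define $L_x$ by

$$z^\#L_xz=\sum_t\frac{f_t^2}{2\theta_t}+\sum_tc_t^2+\sum_{t=0}^{T-1}e_t^2.\tag{6}$$

In both (5) and (6), the term which depends on $x_t$ is $-x_tw_t(u_t+v_t)$. Hence $\Lambda(\tau)\triangleq L_x-S_x^{-1}$ does not depend on $x$. It vanishes outside $E_\sigma$. For $\sigma=1$ this follows from $e_t=w_{t+1}-\gamma_tv_t-\gamma_t^2u_{t+1}$, since every form then involves at most three consecutive samples.

The vector $z$ is recovered from $w_1$ and the forms other than $e_0$ by

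$$\begin{aligned}
w_{t+1}&=\gamma_tw_t+e_t+\sigma\gamma_tc_t,\\
u_t&=\gamma_tu_{t+1}+(x_t\theta_t-\sigma)w_t+f_t-c_t,\\
v_t&=c_t+\sigma w_t-\gamma_tu_{t+1}.
\end{aligned}$$

This linear map has determinant $\pm1$. Its operator norm is at most $C$, because products of consecutive $\gamma_t$ decay geometrically. When the forms other than $e_0$ vanish, we have $u_1=w_1\sum_t\rho_t(x_t\theta_t-\sigma)$. In general, therefore, $e_0$ equals $(\tau-X)w_1$ plus a linear combination of the other forms with a coefficient vector of bounded norm, where

$$X\triangleq\sum_tx_t\theta_t\rho_t.$$

Since $|\tau-X|\le C$, we obtain, for $\tau\ne X$,

$$\det L_x=\frac{(\tau-X)^2}{\prod_t2\theta_t},\qquad \|L_x\|\le C,\qquad \|L_x^{-1}\|\le\frac{C}{(\tau-X)^2}.\tag{7}$$

As $\det S_x=1$, it follows that, whenever $\tau$ is not a value of $X$,

$$Z(\Lambda(\tau))=\Phi(\tau)\prod_t(2\theta_t)^{1/2},\qquad\Phi(\tau)\triangleq\mathbb E\,|\tau-X|^{-1}.\tag{8}$$

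Here the expectation is over the fair signs $x_t$.

*The encoding.* Let $T=2(p+m)$, where $p\ge12$ will be chosen below. Put

$$\eta=\frac{\kappa^p}{100^{m+12}a},\qquad\delta=(2/3)^p,\qquad\tau_0=2\sum_{i=0}^{p-1}\kappa^i.$$

Set $\theta_{2(p+j)}=1+\eta a_j\kappa^{-(p+j-1)}\in[1,2]$ for $1\le j\le m$, and set all other $\theta_t$ equal to one. Then

$$\tau_0-X=2\sum_{i=0}^{p+m-1}n_i\kappa^i-\eta Y,\qquad Y\triangleq\sum_ja_jx_{2(p+j)}.$$

The digits are $n_i=\mathbf 1_{\{i<p\}}-(x_{2i+1}+x_{2i+2})/2$. They lie in $\{0,1,2\}$ for $i<p$ and in $\{-1,0,1\}$ for $i\ge p$.

Suppose first that the first nonzero digit has index $i\le p-12$. This event has probability at most $4^{-i}$. Since $\kappa^{-12}>12$,

$$\tau_0-X\ge2\kappa^i-\frac{2\kappa^p}{1-\kappa}-\eta a\ge2\kappa^i-12\kappa^p\ge\kappa^i.\tag{9}$$

Suppose next that $n_i=0$ for all $i\le p-12$, which has probability $4^{-(p-11)}$. Then $\sum_in_i\kappa^i$ is an integer multiple of $\kappa^{p-12}100^{-m-12}$. It vanishes only if every digit does, because $81/100$ is not a root of a nonzero integer polynomial with coefficients of modulus at most two. If some digit is nonzero, we get $|\tau_0-X|\ge2\eta a-\eta a\ge\eta$. If all digits vanish, then $\tau_0-X=-\eta Y$. Altogether,

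$$\Pr\{X=\tau_0\}=2^{-T}\mathcal N,\qquad |\tau_0-X|\ge\eta\ \text{ whenever }X\ne\tau_0.\tag{10}$$

We shall take $p$ large enough that $16\delta\le\eta$, and use the eight points $\tau_j=\tau_0+j\delta$, $1\le j\le8$. By (10), $|\tau_j-X|\ge\delta$ for every $x$, so $\Lambda(\tau_j)\in\mathcal D$.

*Bounded covariances.* From (9), $\kappa^{-3}<4$ and $(3/2)^3<4$, we have

$$\mathbb E\,|\tau_j-X|^{-3}\le\sum_{i\ge0}4^{-i}\kappa^{-3i}+4^{-(p-11)}\delta^{-3}\le C.$$

The covariance of $Q_{\Lambda(\tau_j)}$ is

$$R_j=\mathbb E\big[\,|\tau_j-X|^{-1}L_x^{-1}\big]/\Phi(\tau_j).$$

Since $\Phi(\tau_j)\ge1/C$, (7) shows that $R_j$ lies in $\mathcal C\triangleq\{K_0^{-1}I\preceq R\preceq K_0I\}$ for an absolute integer $K_0\ge4$. By Lemma 1,

$$-\ln Z(\Lambda(\tau_j))=\min_{R\in\mathcal C}\Big\{\nu(R)+\tfrac12\operatorname{tr}\Lambda(\tau_j)R\Big\}.\tag{11}$$

Indeed, (2) gives one inequality for every $R$. Equality holds at $R_j$, because for these measurements the gradient of $d$ vanishes at $\Lambda(\tau_j)$.

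The objective in (11) is convex and bounded, and $\mathcal C$ is explicit. By the Fact and (8), an oracle for $\nu$ on $\mathcal C$ gives each $\Phi(\tau_j)$ to any polynomial number of bits in polynomial time.

*Recovering the count.* On $(\tau_0,\tau_0+8\delta]$, (10) gives

$$\Phi(\tau)=\frac{2^{-T}\mathcal N}{\tau-\tau_0}+\Phi_1(\tau),\qquad|\Phi_1^{(7)}(\tau)|\le7!\,(2/\eta)^8.$$

We take a seventh difference and use $\sum_{j=1}^8(-1)^{j-1}\binom7{j-1}/j=1/8$. This yields

$$8\delta\,2^T\sum_{j=1}^8(-1)^{j-1}\binom7{j-1}\Phi(\tau_j)=\mathcal N+O\big(2^T(\delta/\eta)^8\big).$$

Since $4(200/243)^8<0.85$, the error is $O\big(4^m(100^{m+12}a)^8\,0.85^p\big)$. A choice $p=O(m+\ln a)$ makes it smaller than $1/4$ and also ensures $16\delta\le\eta$. Rounding gives $\mathcal N$. □

### 3.2 Growing width

We now show that the exponent in Theorem 2 has the right order. Consider the AR model of order $N-1$ in which the first $N-1$ samples of a frame are independent standard Gaussian variables. The last sample equals $x_t/2$ times the first, plus independent standard Gaussian noise. The eigenvalues of its two covariances lie in $[1/4,4]$.

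**Theorem 4:** For this family of models, let $E$ be the band of lag $k=N$.

(a) Computing $\nu(R)$ to within an additive error $n$ is NP-hard, even when $K$ is bounded by a fixed power of $n$.

(b) Under ETH, no algorithm achieves this error in time $F(k)(\ell K)^{o(k)}$, for any function $F$.

The reduction must specify $R$ without knowing a solution of the encoded problem. To do so, we hide a solution inside a pairwise independent family of sign vectors.

*Proof:* Let $G$ be an $r\times m$ integer matrix with columns $G_t$ and entries bounded by $W\ge2$. We ask whether $Gx=0$ has a solution $x\in\{-1,1\}^m$. Take $N=r+4$ and $T=m+r+1$, and write

$$y_t=(p_t,w_t,f_t,s_t,q_t),\qquad s_t\in\mathbb R^r.$$

The density of a frame is $(2\pi)^{-N/2}\exp(-\|y_t\|^2/2-p_t^2/8)\cosh(p_tq_t/2)$. Put

$$U(z)\triangleq\sum_t(|p_t|-|q_t|)^2.$$

Since $0\le|u|-\ln\cosh u\le\ln2$, every $Q\in\Omega(R)$ with finite $D(Q\|P)$ satisfies

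$$D(Q\|P)=\Theta-h(Q)+\tfrac n2\ln2\pi+\tfrac14\mathbb E_QU+\vartheta,\qquad0\le\vartheta\le T\ln2.\tag{12}$$

Here $h$ is differential entropy, and $\Theta\triangleq\mathbb E_Q[\|z\|^2/2-\sum_t(p_t^2/8+q_t^2/4)]$ is determined by the diagonal of $R$.

*The measurements.* Put $G_t=0$ for $t>m$, and consider the linear relations

$$\begin{aligned}
&s_1=0,\quad s_{t+1}=s_t+G_tq_t,\quad w_{t+1}=w_t,\quad f_{t+1}=f_t &&(t<T),\\
&p_t=w_t &&(t\le m),\\
&p_t=f_t+s_t(i),\quad q_t=f_t-s_t(i) &&(t=m+i,\ 1\le i\le r),\\
&p_T=w_T,\quad q_T=f_T-w_T.
\end{aligned}$$

Let $V(z)=z^\#\Xi z$ be the sum of their squared residuals. Each relation involves samples at most $N$ apart, so $\Xi$ vanishes outside $E$. The solutions of the relations are $z=\Psi\xi$, where $\xi=(w_1,f_1,q_1,\ldots,q_m)$ is free and the entries of $\Psi$ are integers bounded by $W$.

Let $\eta=2^{-\lceil\log_2m\rceil}$, and define

$$\Sigma\triangleq\begin{pmatrix}1&2\eta\\2\eta&4\eta\end{pmatrix}\oplus I_m,\qquad R\triangleq I+c\,\Psi\Sigma\Psi^\#.$$

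Here $c$ is a sufficiently large fixed power of $TW$. We can take $K=(TW)^{O(1)}$. Since $\Xi\Psi=0$, every $Q\in\Omega(R)$ has

$$\mathbb E_QV=\operatorname{tr}\Xi=(TW)^{O(1)},\qquad\mathbb E_Qf_1^2=1+4c\eta.\tag{13}$$

*Suppose that a solution $x^*$ exists.* Choose distinct binary vectors $j_1,\ldots,j_m$ of length $\lceil\log_2m\rceil$. Let $\omega$ be a uniform binary vector of that length, and let $w_1$ and $\sigma$ be fair signs, all three independent. Put

$$q_t=\sigma x_t^*(-1)^{\langle j_t,\omega\rangle}\quad(t\le m),\qquad f_1=2w_1\mathbf 1_{\{\omega=0\}}.$$

This $\xi$ has zero mean and covariance $\Sigma$. Moreover, $U(\Psi\xi)=0$ always. For the first $m$ frames, this holds because $|q_t|=|w_1|=1$. For the next $r$ frames, either $f_1=0$ or $s_t=\sigma Gx^*=0$. For the last frame, $f_1\in\{0,2w_1\}$.

Let $Q$ be the PD of $\sqrt c\,\Psi\xi$ plus an independent standard Gaussian vector. Then $Q\in\Omega(R)$, $h(Q)\ge\frac n2\ln2\pi e$, and $\mathbb E_QU\le4T$. Since $N\ge5$, (12) gives

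$$\nu(R)\le\Theta-n/2+T+T\ln2\le\Theta.\tag{14}$$

*Suppose that no solution exists.* Fix any $z$, and put $e=(U(z)+V(z))^{1/2}$. The relations give $w_t=w_1+O(Te)$ and $f_t=f_1+O(Te)$. For $t\le m$ they give $q_t=x_tw_1+O(Te)$ for some signs $x_t$. Consequently,

$$s_t(i)=(Gx)_i\,w_1+O(T^2We)\qquad(t>m).$$

Choose $i$ with $|(Gx)_i|\ge1$. The identity $\big||f+s|-|f-s|\big|=2\min(|f|,|s|)$, applied in frame $m+i$, shows that $\min(|f_1|,|w_1|)=O(T^2We)$. The last frame gives $|f_1|\le2|w_1|+O(Te)$. Hence

$$f_1^2\le CT^4W^2\,(U(z)+V(z))\quad\text{for all }z.$$

Take expectations, and use (12), (13) and $h(Q)\le\frac n2\ln(2\pi eK)$. We obtain

$$\nu(R)\ge\Theta-\frac n2(1+\ln K)+\frac{c\eta}{CT^4W^2}-\frac14\operatorname{tr}\Xi\ge\Theta+3n\tag{15}$$

for our choice of $c$. An error of $n$ therefore distinguishes (14) from (15).

*The hard systems.* Take an instance of 1-in-3 SAT with at most $v$ variables and at most $v$ clauses. This problem is NP-hard [15]. By the sparsification lemma [16] and the linear size reduction of [15], ETH implies that it cannot be solved in time $O(2^{c_0v})$ for some $c_0>0$.

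Represent truth by $+1$. A clause with literals $l_1,l_2,l_3$ becomes $l_1+l_2+l_3+x_0=0$, where the additional variable $x_0$ may be normalized to $1$ by a global change of sign. This gives a system with $r\le v$ and $W\le3$, and proves (a).

For (b), fix $r$ and divide the equations into $r$ groups of at most $\lceil v/r\rceil$ each. Combine each group into one equation, using distinct powers of $5$ as weights. Each original left side is an integer of modulus at most four, so the solutions are unchanged. Now $k=r+4$ and $\ell K\le v^{O(1)}2^{O(v/r)}$. For a sufficiently large fixed $r$, an algorithm as in (b) would run in time $O(2^{c_0v})$. □

The algorithm of [1] uses the multipliers rather than the value of $\nu$. The following corollary shows that this does not avoid Theorem 4.

**Corollary 1:** In the setting of Theorem 4, consider finding $\Lambda\in\mathcal D$ with $D(Q^*\|Q_\Lambda)\le\varepsilon$. This task is NP-hard under Turing reductions when $K$ and $1/\varepsilon$ are polynomially bounded in $n$. Under ETH, it cannot be done in time $F(k)(\ell K/\varepsilon)^{o(k)}$.

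*Proof:* Let $R_0$ be the covariance of $P$, so that $\nu(R_0)=0$. Put $J=2n\Gamma K$, $\varepsilon=1/(2J)$, and $R_j=R_0+(j/J)(R-R_0)$ for $0\le j\le J$. Let $\Lambda^{(j)}$ be the output for $R_j$, and put $\alpha_j=-\operatorname{tr}\Lambda^{(j)}(R-R_0)/(2J)$. By (2),

$$\alpha_j-\varepsilon\le\nu(R_{j+1})-\nu(R_j)\le\alpha_{j+1}+\varepsilon.$$

Lemma 1 gives $\|\Lambda^{(j)}\|_F\le\Gamma$. Summing over $j<J$, we find

$$\Big|\nu(R)-\sum_{j<J}\alpha_j\Big|\le J\varepsilon+|\alpha_J-\alpha_0|\le J\varepsilon+\frac{n\Gamma K}{J}=1.$$

Thus polynomially many calls, in $n$ and $K$, determine $\nu(R)$ to within one, and Theorem 4 applies. □

## References

[1] Y. Ephraim, A. Dembo and L. R. Rabiner, "A minimum discrimination information approach for hidden Markov modeling," *ICASSP '87*, pp. 25-28. Extended version in *IEEE Trans. Inform. Theory*, vol. 35, no. 5, 1989.

[2] R. M. Gray, A. H. Gray, Jr., G. Rebolledo and J. E. Shore, "Rate-distortion speech coding with a minimum discrimination information distortion measure," *IEEE Trans. Inform. Theory*, vol. IT-27, no. 6, 1981.

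[3] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[4] U. Lerner and R. Parr, "Inference in hybrid networks: theoretical limits and practical algorithms," *UAI*, 2001, arXiv:1301.2288.

[5] G. Bresler, D. Gamarnik and D. Shah, "Hardness of parameter estimation in graphical models," *NIPS*, 2014, arXiv:1409.3836.

[6] A. Montanari, "Computational implications of reducing data to sufficient statistics," *Electron. J. Statist.*, vol. 9, 2015.

[7] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, 1993.

[8] I. Bar-On, B. Codenotti and M. Leoncini, "Checking robust nonsingularity of tridiagonal matrices in linear time," *BIT*, vol. 36, 1996.

[9] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: twenty problem resolutions," arXiv:2611.40370, 2026.

[10] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

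[11] C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," *Ann. Appl. Probab.*, vol. 22, 2012.

[12] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Prob.*, vol. 3, pp. 146-158, 1975.

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] J. Simon, "On the difference between one and many," *ICALP*, 1977.

[15] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[16] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, vol. 63, 2001.
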